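# A Short Proof of Global Convergence for a Penalty-Based Gauss-Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Mezghani, Tran-Dinh, Necoara and Papavasiliou for their Gauss-Newton algorithm with an adaptive regularization parameter. The convergence rate, the vanishing of the steps and the stationarity of limit points follow from three substitutions in a single inequality. The proof needs no information on how the solution of the subproblem depends on the parameter or on the linearization point. It also improves the constant in the rate by the ratio of the largest admissible parameter to the smallest.

## 1 Introduction

**Statement of the problem.** Consider the problem

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad \Psi(x)=0,\quad x\in\Omega, \tag{1}$$

with a convex objective $f$, a compact convex set $\Omega$ and a smooth map $\Psi:\mathbb R^d\to\mathbb R^n$. Mezghani, Tran-Dinh, Necoara and Papavasiliou [7] apply a regularized Gauss-Newton (GN) method to the $\ell_1$-penalized form of (1). Their main result [7, Theorem 2.1] bounds the smallest squared norm of the gradient mapping in $K$ iterations by $O(1/K)$, and describes the limit points of the iterates. Our aim is to prove all of this theorem more simply.

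**Convergence proofs for Gauss-Newton methods.** The algorithm is a prox-linear method [5]. Its analysis in [7] follows Nesterov [8] and Tran-Dinh and Diehl [13]. When the regularization parameter is constant, the rate follows at once from strong convexity of the subproblem; see [3, Section 5], [4, Proposition 3.3] and, recently, [14, Theorem 8]. The full theorem involves three further questions.

First, the step is computed with a varying parameter $L_k$, whereas the gradient mapping is measured at a fixed parameter $M\ge L_k$. In [7, Lemma 2.1] and [13, Lemma 2.2], the two are related by proving that the step length is monotone in the parameter. This is done by showing that the optimal value of the subproblem is convex in the inverse parameter, and then differentiating it.

Second, stationarity must be established at limit points. This step is only indicated in [7, 13]. It can be completed using the continuity of the solution map of the subproblem [10, Lemma 4.2], or Ekeland's variational principle [2].

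Third, the set of limit points must be shown to be connected. This is a classical observation of Ostrowski [9, Chapter 28].

**Contributions.**

(i) We settle the first two questions together, by comparing values of the subproblems instead of their solutions. The resulting inequality (Lemma 2.1) takes one line more than the constant-parameter estimate. It makes both the monotonicity lemma and the continuity argument unnecessary.

(ii) We obtain every assertion of [7, Theorem 2.1], with the constant $2M^2/L_{\min}$ reduced to $2M$. This is the constant known for the method with $L_k\equiv M$. The only result we quote is the textbook optimality condition for a convex program.

The individual devices have precedents. For $L=L_k$, Lemma 2.1 is the familiar three-point inequality for a proximal step. Marumo, Okuno and Takeda [6] pass through a model decrease at a fixed parameter to bound the projected gradient in an adaptive Levenberg-Marquardt method for smooth least squares. Theirs is the closest argument we know to our rate estimate. Taking limits against a fixed comparison point is the argument of Razaviyayn, Hong and Luo [11, Theorem 1], given there for a fixed global majorant. Our proof of connectedness is a variant of the distance-function proof in [1, Lemma 5]. The simplification lies in reducing the analysis of the adaptive method to one inequality.

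**Content.** Section 2 recalls the setting and the algorithm, and Subsection 2.3 contains the whole proof. Section 3 concludes.

## 2 The Gauss-Newton Algorithm and Its Global Convergence

We work under the assumptions of [7]. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\Omega$ is nonempty, compact and convex. The map $\Psi$ is differentiable, and its Jacobian $\Psi'(x)\in\mathbb R^{n\times d}$ is $L_\Psi$-Lipschitz on $\Omega$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $|\cdot|$ for the $\ell_1$-norm.

### 2.1 Exact penalized formulation

As in the convergence analysis of [7], the penalty parameter $\beta>0$ is fixed. The penalized problem is

$$F^\star:=\min_{x\in\Omega}\big\{F(x):=f(x)+\beta|\Psi(x)|\big\}. \tag{2}$$

Its value is finite, since $F$ is continuous and $\Omega$ is compact.

**Definition 2.1.** For $x^*\in\Omega$ and $y^*\in\mathbb R^n$, consider the condition

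$$\big\langle\nabla f(x^*)+\Psi'(x^*)^\top y^*,\,z-x^*\big\rangle\ge0\qquad\forall z\in\Omega. \tag{3}$$

The point $x^*$ is *stationary for* (2) if (3) holds for some subgradient $y^*$ of $\beta|\cdot|$ at $\Psi(x^*)$. It is *stationary for* (1) if $\Psi(x^*)=0$ and (3) holds for some $y^*$.

These are the first-order conditions used in [7], written as variational inequalities. We need the following standard fact.

**Proposition 2.1** ([12, Theorems 23.8, 23.9 and 27.4]). *Let $h:\mathbb R^d\to\mathbb R$ be convex and differentiable, let $\phi:\mathbb R^n\to\mathbb R$ be convex, and let $J\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$. If $x^*$ minimizes $h(z)+\phi(b+J(z-x^*))$ over $z\in\Omega$, then there is $y^*\in\partial\phi(b)$ with $\langle\nabla h(x^*)+J^\top y^*,z-x^*\rangle\ge0$ for all $z\in\Omega$.*

### 2.2 The Gauss-Newton scheme

For $x,z\in\Omega$ and $L>0$, define the model

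$$\mathcal Q_L(z;x):=f(z)+\beta\big|\Psi(x)+\Psi'(x)(z-x)\big|+\frac L2\|z-x\|^2 .$$

By inspection, it is $L$-strongly convex in $z$, nondecreasing in $L$ and continuous in $x$, and it satisfies $\mathcal Q_L(x;x)=F(x)$. Its unique minimizer and the gradient mapping are

$$V_L(x):=\arg\min_{z\in\Omega}\mathcal Q_L(z;x),\qquad G_L(x):=L\big(x-V_L(x)\big).$$

> **Algorithm 1** (*The Gauss-Newton algorithm of* [7]).
>
> Fix $x^0\in\Omega$ and $0<L_{\min}\le M$. For $k=0,1,\dots$, select $L_k\in[L_{\min},M]$ so that the next iterate $x^{k+1}:=V_{L_k}(x^k)$ passes the test
> $$F(x^{k+1})\le\mathcal Q_{L_k}(x^{k+1};x^k). \tag{4}$$

In [7] the upper bound is $M=\beta L_\Psi$. We allow any $M$.

### 2.3 Global convergence analysis

The proof rests on the following inequality.

**Lemma 2.1.** *The iterates of Algorithm 1 satisfy*

$$F(x^{k+1})+\frac L2\|z-V_L(x^k)\|^2\le\mathcal Q_L(z;x^k)\qquad\forall z\in\Omega,\quad\forall L\ge L_k. \tag{5}$$

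*Proof.* Put $v:=V_L(x^k)$ and omit the second argument $x^k$ of the model. By (4), the minimality of $x^{k+1}$, and $L_k\le L$,

$$F(x^{k+1})\le\mathcal Q_{L_k}(x^{k+1})\le\mathcal Q_{L_k}(v)\le\mathcal Q_L(v).$$

For $t\in(0,1)$, the minimality of $v$ and strong convexity give

$$\mathcal Q_L(v)\le\mathcal Q_L\big((1-t)v+tz\big)\le(1-t)\mathcal Q_L(v)+t\mathcal Q_L(z)-\frac L2t(1-t)\|z-v\|^2 .$$

Subtract $(1-t)\mathcal Q_L(v)$, divide by $t$ and let $t\downarrow0$. This yields $\mathcal Q_L(v)\le\mathcal Q_L(z)-\frac L2\|z-v\|^2$, and (5) follows. ∎

For $M=\beta L_\Psi$, the next statement contains [7, Theorem 2.1]. The bound proved there is the rightmost term of (6).

**Theorem 2.1.** *Every sequence $\{x^k\}$ produced by Algorithm 1 has the following properties.*

(a) *It stays in the level set $\{x\in\Omega: F(x)\le F(x^0)\}$, and for every $K\ge0$,*

$$\min_{0\le k\le K}\|G_M(x^k)\|^2\le\frac{2M\,[F(x^0)-F^\star]}{K+1}\le\frac{2M^2\,[F(x^0)-F^\star]}{L_{\min}(K+1)}. \tag{6}$$

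(b) *$\|x^{k+1}-x^k\|\to0$ and $\|G_M(x^k)\|\to0$.*

(c) *Every limit point $x^*$ is stationary for (2). If $\Psi(x^*)=0$, it is also stationary for (1).*

(d) *The set $S$ of limit points is nonempty and connected. If $S$ is finite, the whole sequence converges to a stationary point of (2).*

*Proof.* (a) and (b). Let $\delta_k:=F(x^k)-F(x^{k+1})$. Take $z=x^k$ in (5), first with $L=M$ and then with $L=L_k\ge L_{\min}$:

$$\|G_M(x^k)\|^2\le2M\delta_k,\qquad L_{\min}\|x^{k+1}-x^k\|^2\le2\delta_k .$$

Thus $\delta_k\ge0$, which gives the level set inclusion. Moreover $\sum_{k=0}^K\delta_k\le F(x^0)-F^\star$, which gives (6) because $L_{\min}\le M$. The same bound shows that $\delta_k\to0$, which gives (b).

(c) Fix $z\in\Omega$. Taking $L=M$ in (5) and dropping the square, we get $F(x^k)-\delta_k\le\mathcal Q_M(z;x^k)$. Along a subsequence converging to $x^*$, this becomes

$$\mathcal Q_M(x^*;x^*)=F(x^*)\le\mathcal Q_M(z;x^*).$$

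Hence $x^*$ minimizes $\mathcal Q_M(\cdot\,;x^*)$ over $\Omega$. Apply Proposition 2.1 with $h=f+\frac M2\|\cdot-x^*\|^2$, $\phi=\beta|\cdot|$, $J=\Psi'(x^*)$ and $b=\Psi(x^*)$. Since $\nabla h(x^*)=\nabla f(x^*)$, we obtain (3) with $y^*$ a subgradient of $\beta|\cdot|$ at $\Psi(x^*)$. Both claims follow from Definition 2.1.

(d) As $\Omega$ is compact, $S$ is nonempty and compact. Suppose that $S$ is the union of disjoint nonempty closed sets $A$ and $B$. The function $g:=\operatorname{dist}(\cdot,A)-\operatorname{dist}(\cdot,B)$ is $2$-Lipschitz, negative on $A$ and positive on $B$. So $g(x^k)$ takes each sign infinitely often, and $g(x^k)<0\le g(x^{k+1})$ for infinitely many $k$. Along these indices, (b) gives

$$|g(x^k)|\le2\|x^{k+1}-x^k\|\to0 .$$

A limit point of this subsequence is then a zero of $g$ in $A\cup B$, a contradiction. Hence $S$ is connected.

If $S$ is also finite, it is a single point. A sequence in a compact set with a single limit point converges, and the limit is stationary by (c). ∎

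**Remark 2.1 (Assumptions used).** Part (c) holds for every $\beta>0$, and the proof uses only continuity of $\Psi'$. If $\Omega$ is merely closed and convex and $F^\star:=\inf_\Omega F>-\infty$, the same proof gives (a)–(c), and gives (d) whenever the sequence is bounded.

**Remark 2.2 (Existence of the iterates).** Like [7, Theorem 2.1], our theorem concerns a sequence that the algorithm has produced. Such a sequence always exists if $M\ge\sqrt n\,\beta L_\Psi$. Indeed, for $x,z\in\Omega$,

$$\big|\Psi(z)-\Psi(x)-\Psi'(x)(z-x)\big|\le\sqrt n\int_0^1 tL_\Psi\|z-x\|^2\,dt=\frac{\sqrt nL_\Psi}{2}\|z-x\|^2,$$

so (4) holds whenever $L_k\ge\sqrt n\,\beta L_\Psi$.

The factor $\sqrt n$ is missing from [7, Lemma 2.2], and it is needed when $L_\Psi$ is a Euclidean Lipschitz constant. Take $\Omega=[-1,1]$, $f=0$, $\beta=1$ and $\Psi_i(x)=2+x^2/2$ for $i=1,\dots,n$, so that $L_\Psi=\sqrt n$. All the linearized components are positive on $\Omega$, and therefore

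$$\mathcal Q_L(z;x)-F(z)=\frac{L-n}{2}(z-x)^2 .$$

For $x\ne0$ we have $V_L(x)\ne x$, so the test requires $L\ge n=\sqrt n\,\beta L_\Psi$. Since $M$ is arbitrary, Theorem 2.1 covers both the interval stated in [7] and the corrected one.

## 3 Conclusion

A step accepted with parameter $L_k$ achieves at least the decrease predicted by the model for any larger parameter. Combined with strong convexity, this observation gives inequality (5). The choices $(z,L)=(x^k,M)$ and $(z,L)=(x^k,L_k)$ yield the rate and the vanishing of the steps, while $L=M$ with $z$ free yields stationarity. Together with Ostrowski's observation, this proves the global convergence theorem of [7] in full, with a rate that no longer depends on $L_{\min}$.
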